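\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\vspace{1.5ex}}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{A Short Proof of the Expurgation Exponent in Privacy Amplification for Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit privacy amplification of a uniform binary source that Eve observes through a binary erasure channel (BEC) or a binary symmetric channel (BSC). Watanabe showed that linear hash functions attain an expurgation exponent of the leaked information for these sources. We give a short, self-contained proof that treats both channels at once. It uses Parseval's identity and one average over a random matrix, and it needs no decoder, coding theorem or comparison of channels. The bound holds at every block length without a prefactor, and it applies to every i.i.d.\ source with side-information on finite alphabets.
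\end{abstract}

\section{Introduction}

Two parties who share a random string often have to assume that an eavesdropper knows something about it \cite{maurer,ahlswede}. In privacy amplification, they hash the string to a shorter key that is almost independent of her knowledge. For a memoryless source and a small enough key rate, the information leaked about the key can be made exponentially small in the block length, and the exponent measures the quality of the hashing.

In \cite{bennett}, Bennett {\em et al.} bounded the average leakage of a universal~2 hash family by means of the collision probability. In \cite{hayashi}, Hayashi refined this bound and obtained an exponent analogous to the random coding exponent of channel coding. In \cite{watanabe}, Watanabe showed that well chosen linear functions have a larger exponent at low rates, when the source is uniform and binary and Eve's channel is a BEC or a BSC. His exponent has the form of Gallager's expurgation exponent \cite{gallager}.

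The proof in \cite{watanabe} is a chain of reductions. The BSC is replaced by a less noisy BEC \cite{nair}. The rank lemma of Ozarow and Wyner \cite{ozarow} turns the leakage into the decoding error probability of a second, virtual BEC. That probability is identified with a Slepian-Wolf error probability and bounded by Csisz\'ar's theorem on linear source codes \cite{csiszar}. Finally, Lagrange duality brings the exponent into Gallager's form. Later treatments of the first two steps include the exact BEC duality in \cite[Sec.~II]{rengaswamy} and the BSC-to-BEC comparison in \cite[Lemma~4.4]{pathegama}. These also end at an erasure decoding problem, to which a coding bound must still be applied.

In this paper we remove all of these reductions. By Parseval's identity, the leakage of a linear hash function is at most the weight enumerator of its nonzero parity checks, evaluated at a single number $\rho$ that depends on the source. We average the $1/\theta$-th power of this enumerator over all matrices, and the exponent appears directly in its final form. The BEC and the BSC differ only in the value of $\rho$.

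Both tools are classical, and we claim neither of them. The first is the collision bound of \cite{bennett} followed by the Fourier computation behind the MacWilliams identity \cite{macwilliams}. Such computations were used for averages over hash families in \cite{dodis,hayashi-dual}, for biased bits without side-information in \cite{lacharme,meneghetti}, and for the BSC in \cite{thangaraj,rengaswamy}. For the BEC, the $\chi^2$ divergence of coset codes is studied in \cite{hunn}. The second tool is the fractional power that Gallager applied to the union bound \cite{gallager}. Our contribution is the observation that it can be applied to the Fourier bound on the leakage itself, which proves Watanabe's theorem and removes its restriction to two channels. We are not aware of an earlier proof of the theorem along these lines.

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:general} contains the entire proof. The remaining sections are supplements. Sections~\ref{sec:bec} and~\ref{sec:bsc} recover the intermediate inequalities stated in \cite{watanabe}, which our proof does not use. Section~\ref{sec:nonbinary} treats larger alphabets.

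\section{Problem Formulation}
\label{sec:problem}

The pairs $(X_i,Z_i)$, $1\le i\le n$, are independent copies of a pair $(X,Z)$ with finite alphabets. Eve holds $Z^n$, and the key is $S_n=f_n(X^n)\in{\cal S}_n$. Logarithms are natural, and $0^0=1$. We consider the leaked information $I(f_n)=I(S_n;Z^n)$ and the quantity
\[
D(f_n)=\log|{\cal S}_n|-H(S_n|Z^n)\ \ge\ I(f_n)
\]
of \cite{narayan}, which also accounts for non-uniformity of the key. The two agree when the key is uniform.

Let $E(R;X|Z)$ be the supremum of
\[
\liminf_{n\to\infty}-\frac1n\log D(f_n)
\]
over sequences $(f_n)$ with $\liminf_n\frac1n\log|{\cal S}_n|\ge R$. The definition in \cite{watanabe} has $I$ in place of $D$, so our lower bounds hold for it as well. We use $D$ because $I$ alone vanishes for a constant key.

Until Section~\ref{sec:nonbinary}, $X$ takes values in the binary field $\F$. A binary $k\times n$ matrix $M$ defines the key $S_n=X^nM^T$, and we then write $I(M)$ and $D(M)$. Vectors are rows, $\supp(c)$ is the set of nonzero positions of $c$, and $|c|$ is its size. For $R\ge0$ and $0\le\rho\le1$, let
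\[
E_x(R,\rho)=\sup_{\theta\ge1}\ \theta\left\{\log2-R-\log\left(1+\rho^{1/\theta}\right)\right\}.
\]
Watanabe's theorem \cite[Corollary~5 and Theorem~7]{watanabe} says that, for uniform $X$, linear functions attain the exponent $E_x(R,1-\varepsilon)$ when Eve's channel is the BEC with erasure probability $\varepsilon$. They attain $E_x(R,1-4\varepsilon(1-\varepsilon))$ when it is the BSC with crossover probability $\varepsilon$.

\section{Side-Information via General Channel}
\label{sec:general}

Let $X$ be binary, not necessarily uniform, and put
\[
b(z)=\Ex\left[(-1)^X\,\middle|\,Z=z\right],\qquad \rho=\Ex\left[b(Z)^2\right].
\]
For uniform $X$ and BEC($\varepsilon$), $b(Z)^2$ is $0$ on an erasure and $1$ otherwise. For uniform $X$ and BSC($\varepsilon$), it is always $(1-2\varepsilon)^2$. Thus
\begin{equation}
\rho=\begin{cases}
1-\varepsilon & \text{for BEC}(\varepsilon),\\
1-4\varepsilon(1-\varepsilon) & \text{for BSC}(\varepsilon).
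\end{cases}
\label{eq:rho}
\end{equation}
In the sums below, $u$ ranges over $\F^k$.

\begin{lemma}
\label{lem:parseval}
Every $k\times n$ matrix $M$ satisfies
\[
D(M)\le W(M):=\sum_{u\ne0}\rho^{|uM|}.
\]
\end{lemma}

\begin{pf}
Fix $z^n$ of positive probability. Let $Q$ be the distribution of $S_n$ given $Z^n=z^n$, and let $\hat Q(u)=\sum_sQ(s)(-1)^{u\cdot s}$. We have $u\cdot S_n=(uM)\cdot X^n$, and the $X_i$ are independent given $Z^n=z^n$. Hence $\hat Q(u)=\prod_{i\in\supp(uM)}b(z_i)$. By $\log x\le x-1$ and Parseval's identity $2^k\sum_sQ(s)^2=\sum_u\hat Q(u)^2$,
\begin{align}
k\log2-H(Q)&=\sum_sQ(s)\log\left(2^kQ(s)\right)\nonumber\\
&\le 2^k\sum_sQ(s)^2-1\nonumber\\
&=\sum_{u\ne0}\ \prod_{i\in\supp(uM)}b(z_i)^2.
\label{eq:pointwise}
\end{align}
Now average over the independent variables $Z_1,\dots,Z_n$.
\end{pf}

\begin{theorem}
\label{thm:main}
Let $X$ be binary, $R\ge0$, $n\ge1$ and $k=\lfloor nR/\log2\rfloor$. There is a $k\times n$ matrix $M$ with
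\[
I(M)\le D(M)\le W(M)\le e^{-nE_x(R,\rho)}.
\]
In particular, $E(R;X|Z)\ge E_x(R,\rho)$.
\end{theorem}

\begin{pf}
Take $M$ to minimize $W$, and let $A$ be a uniformly random $k\times n$ matrix. For $u\ne0$, the vector $uA$ is uniform on $\F^n$. For every $\theta\ge1$, the inequality $(\sum_ja_j)^{1/\theta}\le\sum_ja_j^{1/\theta}$ for nonnegative $a_j$ therefore gives
\begin{align*}
W(M)^{1/\theta}&\le\Ex\left[W(A)^{1/\theta}\right]\le\sum_{u\ne0}\Ex\left[\rho^{|uA|/\theta}\right]\\
&\le e^{nR}\left(\frac{1+\rho^{1/\theta}}{2}\right)^n.
\end{align*}
Raise this to the power $\theta$, take the infimum over $\theta$, and apply Lemma~\ref{lem:parseval}. The key rate $(k\log2)/n$ tends to $R$.
\end{pf}

With the two values in (\ref{eq:rho}), Theorem~\ref{thm:main} is Watanabe's theorem for the BEC and for the BSC.

\begin{remark}
If $E_x(R,\rho)>0$, the matrix $M$ has rank $k$, since any $u\ne0$ with $uM=0$ would contribute $1$ to $W(M)<1$. For uniform $X$, the key is then exactly uniform.
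\end{remark}

\section{Side-Information via Binary Erasure Channel}
\label{sec:bec}

Let $X$ be uniform and let Eve's channel be BEC($\varepsilon$). The statements in \cite{watanabe} also compare the leakage with an error probability, and this comparison can be read off from (\ref{eq:pointwise}). Suppose that a message $v\in\F^k$ is sent as $vM$ over BEC($1-\varepsilon$). Let $P_{ML}(M)$ be the error probability of maximum likelihood decoding, where a tie is an error.

\begin{proposition}
\label{prop:ml}
Every $k\times n$ matrix $M$ satisfies
\[
D(M)\le(k\log2)P_{ML}(M),\qquad P_{ML}(M)\le W(M).
\]
\end{proposition}

\begin{pf}
Let $K$ be the set of positions that Eve sees, and let $N$ be the number of $u\ne0$ with $\supp(uM)\subseteq K$. The set $K$ is distributed as the erased set of BEC($1-\varepsilon$). When $K$ is erased, exactly $N$ other messages tie with the true one. So $P_{ML}(M)=\Pr\{N\ge1\}\le\Ex[N]=W(M)$. The right side of (\ref{eq:pointwise}) equals $N$, and its left side never exceeds $k\log2$. The left side is thus at most $(k\log2)\mathbf{1}[N\ge1]$, and we take the expectation.
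\end{pf}

This gives $I(M)\le nP_{ML}(M)$, which is \cite[Theorem~4]{watanabe}. (For $k>n$ that bound is trivial, because $P_{ML}(M)=1$.) It also shows that the matrices of Theorem~\ref{thm:main} have $P_{ML}(M)\le e^{-nE_x(R,1-\varepsilon)}$. Together these give the intermediate inequalities of \cite[Corollary~5]{watanabe}.

\section{Side-Information via Binary Symmetric Channel}
\label{sec:bsc}

Let $X$ be uniform, let $Z$ be the output of BSC($\varepsilon$), and let $\bar Z$ be the output of BEC($4\varepsilon(1-\varepsilon)$). By (\ref{eq:rho}), these two sources have the same $\rho=(1-2\varepsilon)^2$, so Theorem~\ref{thm:main} gives them the same bound.

The statement of \cite[Theorem~7]{watanabe} also records that $E(R;X|Z)\ge E(R;X|\bar Z)$. This is the known less noisy relation between the two channels \cite{nair}. For completeness, we recall the standard argument.

\begin{proposition}
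Every key $S_n=f_n(X^n)$ satisfies $I(S_n;Z^n)\le I(S_n;\bar Z^n)$. Hence $E(R;X|Z)\ge E(R;X|\bar Z)$.
\end{proposition}

\begin{pf}
Let $h$ be the binary entropy function, $q(p)=\varepsilon+(1-2\varepsilon)p$ and $g(p)=h(q(p))-\rho h(p)$. Since $q=q(p)$ is at least as close to $1/2$ as $p$ is,
\[
g''(p)=\frac{\rho}{p(1-p)}-\frac{\rho}{q(1-q)}\ge0 .
\]
For any input distribution and any Markov chain $U-X-(Z,\bar Z)$, put $p_U=\Pr\{X=1|U\}$. Then
\[
I(U;Z)-I(U;\bar Z)=g(\Ex[p_U])-\Ex[g(p_U)]\le0.
\]
Apply this with $U=S_n$ and $X=X_i$, conditionally on $(\bar Z_1,\dots,\bar Z_{i-1},Z_{i+1},\dots,Z_n)$. It shows that replacing $Z_i$ by $\bar Z_i$, for $i=1,\dots,n$ in turn, never decreases the mutual information with $S_n$. Finally, $D(f_n)-I(f_n)$ does not depend on Eve's channel.
\end{pf}

\section{Non-Binary Sources}
\label{sec:nonbinary}

The extension to general sources was left open in \cite{watanabe}. Let $X$ have any finite alphabet, and label its letters by distinct vectors of $\F^m$. For $a\in\F^m$ and $\theta\ge1$, put
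\begin{align*}
\rho_a&=\Ex\left[\left(\Ex\left[(-1)^{a\cdot X}\,\middle|\,Z\right]\right)^2\right],\\
G(\theta)&=-\theta\log\Big(2^{-m}\sum_a\rho_a^{1/\theta}\Big).
\end{align*}
We compare with Hayashi's exponent \cite{hayashi},
\[
E_r(R;X|Z)=\max_{0\le s\le1}[\psi(s)-sR],
\]
where $\psi(s)=-\log\Ex[P_{X|Z}(X|Z)^s]$.

\begin{theorem}
For $R\ge0$, $n\ge1$ and $k=\lfloor nR/\log2\rfloor$, some binary $k\times mn$ matrix $M$ satisfies
\[
D(M)\le\exp\Big\{-n\sup_{\theta\ge1}[G(\theta)-\theta R]\Big\}.
\]
If $H(X|Z)>0$, this exponent is strictly larger than $E_r(R;X|Z)$ for all sufficiently small $R$.
\end{theorem}

\begin{pf}
Split $uM$ into blocks $(uM)_1,\dots,(uM)_n\in\F^m$. In the proof of Lemma~\ref{lem:parseval}, $\hat Q(u)$ factors over these blocks, and we obtain
\[
D(M)\le W(M):=\sum_{u\ne0}\ \prod_{i=1}^n\rho_{(uM)_i}.
\]
For a uniformly random $A$ and $u\ne0$, the blocks of $uA$ are independent and uniform. As in Theorem~\ref{thm:main}, a minimizer of $W$ thus satisfies $W(M)^{1/\theta}\le e^{nR}(2^{-m}\sum_a\rho_a^{1/\theta})^n$ for all $\theta\ge1$. This proves the bound.

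Parseval's identity gives $G(1)=\psi(1)$, which is positive when $H(X|Z)>0$. Since $\rho_0=1$, the $\rho_a$ are then not all equal, and strict concavity of the square root gives $G(2)>G(1)$. As $\psi$ is nondecreasing, for $2R<G(2)-G(1)$ we have $G(2)-2R>\psi(1)\ge E_r(R;X|Z)$.
\end{pf}

\section{Conclusion}

We obtained Watanabe's expurgation exponent for the BEC and the BSC from Parseval's identity and one ensemble average. The argument uses only the linearity of the hash function and the independence of the source letters, so it extends to all i.i.d.\ sources on finite alphabets. Our results are achievability bounds, and we do not determine the optimal exponent at low rates.

\end{document}
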